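# Non-Adaptive Vector-Valued Splines Are Near-Optimal for Total-Variation Interpolation from Local Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total-variation regularization with a matrix $\mathbf L$ of differential operators produces vector-valued splines whose knots depend on the data. We bound how much this adaptivity can lower the total variation. Let $\mathbf L$ be invertible, with a null space of dimension $N$, and let the total variation be any inner norm. Let the data be $M$ independent point samples $\mathbf c_m^\top\mathbf f(t_m)$ that determine the elements of the null space. We prove that one weighted least-squares spline, with a weight that does not depend on the data, interpolates every data vector with at most $2N+\varepsilon$ times the minimal total variation. The factor does not involve $M$, the sampling times and directions, or the coefficients of $\mathbf L$. When $N$ is a power of two, no linear method can guarantee less than $N$ for all such problems. We also prove that $M-N$ knots can be drawn at random, before the data are known, so that the expected total variation is at most $48^{N-1}+\varepsilon$ times the minimum. In contrast, already for $N=2$, the unweighted spline and all deterministic choices of $M-N$ knots can lose a factor arbitrarily close to $M-2$. Both upper bounds extend to compactly supported measurements of bounded overlap. The first has versions for an $\ell_1$ data fidelity and for $L_p$ norms.

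**Keywords:** vector splines, total-variation norm, linear extension operators, projection constants, determinantal sampling

**MSC Classification:** 41A15, 41A05, 46B20, 47A52, 93B28

## 1 Introduction

We study the recovery of a function $\mathbf f:\mathbb R\to\mathbb R^D$ from $M$ scalar observations $\mathbf y=\mathbf V\{\mathbf f\}$. The model case is

$$y_m=\mathbf c_m^\top\mathbf f(t_m),\qquad 1\le m\le M. \tag{1}$$

Each observation sees one direction of $\mathbf f$, and this direction may change from sample to sample. The components of $\mathbf f$ are tied together by a square matrix $\mathbf L$ of ordinary differential operators (MDO), whose null space $\mathcal N_{\mathbf L}$ has dimension $N$. An interpolant is selected by making the control $\mathbf L\{\mathbf f\}$ small.

### 1.1 Hilbert-Space and Banach-Space Regularization

The classical choice is to minimize the energy of the control. It leads to the vector splines of Sidhu and Weinert [2], which are linear in the data. Guillemet and Unser [1], extending the scalar theory of [3], replace the energy by a total-variation norm. The relevant quantity is then

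$$\operatorname{opt}(\mathbf y)=\inf\{\|\mathbf L\{\mathbf f\}\|_{\mathcal M}:\ \mathbf V\{\mathbf f\}=\mathbf y\}. \tag{2}$$

For inner norms and weak$^\star$-continuous measurements, they show that the extreme points of the solution set of the regularized problem are splines

$$\mathbf q+\sum_{k=1}^{M-N}\gamma_k\,\mathbf G(\cdot-x_k)\,\mathbf e_k,\qquad \mathbf q\in\mathcal N_{\mathbf L}, \tag{3}$$

where $\mathbf G$ is the Green's matrix of $\mathbf L$. The knots $x_k$ and the directions $\mathbf e_k$ depend on $\mathbf y$ and have to be found in a continuum.

In [1], the two formulations are compared through the form of their solutions. We compare them quantitatively, by asking how close to $\operatorname{opt}(\mathbf y)$ one can get with choices made before $\mathbf y$ is known. We allow two kinds of choices: a weight in the energy, or the knots and directions in (3).

### 1.2 From Scalar Splines to Systems

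For $D=1$ and $\mathbf L=\mathrm D^N$, adaptivity gains only a factor that depends on $N$. This follows from de Boor's local interpolation scheme [4]. By Shadrin's theorem [5], the unweighted natural spline already achieves such a factor. By duality from a theorem of Demko [6], so does a suitable fixed set of knots.

The last two statements are false for systems, as we show in Theorem 5. To our knowledge, the only bounds available for every $\mathbf L$ and every design come from finite-dimensional geometry. The Kadets–Snobar theorem [8] gives a linear method that loses a factor $\sqrt{M-N}$. An Auerbach basis gives fixed knots that lose a factor $M-N$. Both factors grow with the amount of data.

### 1.3 Contributions

We assume that $\det\mathbf L\ne0$, that $\mathbf V$ is onto and is injective on $\mathcal N_{\mathbf L}$, and that the measurements are compactly supported (Section 3.1). We put $R=N+\omega$, where $\omega$ is the overlap of their supports. For point samples, $R=N$.

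- **Near-Optimality of One Hilbert-Space Spline.** For every inner norm, there is a matrix weight, independent of the data, whose least-squares interpolant has total variation at most $(2R+\varepsilon)\operatorname{opt}(\mathbf y)$. With an $\ell_1$ data fidelity, one weighted smoothing spline is optimal up to $2R+2+\varepsilon$ (Theorem 2).

- **Near-Optimality of Random Knots.** The $M-N$ knots and directions in (3) can be drawn from a law that does not depend on the data. For each $\mathbf y$, the expected total variation is then at most $(48^{R-1}+\varepsilon)\operatorname{opt}(\mathbf y)$ (Theorem 3).

- **Linear Extension in $L_p$.** For each $1\le p\le\infty$, a linear interpolation operator minimizes $\|\mathbf L\{\mathbf f\}\|_{L_p}$ up to $2R+\varepsilon$ (Theorem 4).

- **Sharpness.** For point samples and $N$ a power of two, the factor $2N$ is optimal within a factor of two. Neither the weight nor the randomness can be dispensed with, and the $\ell_1$ fidelity cannot be replaced by the Euclidean one (Theorem 5).

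All the upper bounds come from Theorem 1, which concerns arbitrary function spaces of finite memory and uses no total positivity.

### 1.4 Related Work

- **Projections and Extension Operators.** Lewis [9] obtains projections of norm $r^{|1/2-1/p|}$ onto $r$-dimensional subspaces of $L_p$ by a change of density. We also change the density, but our bound involves the memory in place of the dimension. Keryan and Passenbrunner [7] extend Shadrin's theorem to Chebyshevian splines, with constants that depend on the operator. Linear extension operators are known in several variables for scalar Sobolev norms [10] and for vector-valued $C^m$ norms under linear constraints [11]. The latter setting is close to the case $p=\infty$, $\mathbf L=\mathrm D^k\mathbf I$ of Theorem 4.

- **Electrical Routing.** Our strategy has a precedent on graphs. Schild, Rao, and Srivastava [12] bound the entrywise absolute value of the electrical projection. Goranci et al. [13] turn this average bound into a uniformly good mixture of electrical flows, and the recent preprint [14] uses a single flow. The passage from an average bound to a uniform one is therefore not our idea. Our contribution is the pair of average bounds, which hold for arbitrary real linear systems.

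- **System Theory.** For a stable time-invariant system, the $L_1$ norm of the impulse response is at most twice the sum of the Hankel singular values [17], [18]. The proof of Proposition 1 adapts the integration along the diagonal of a Hankel kernel that underlies this inequality. Our notion of memory is a form of trellis complexity [19].

- **Random Trees and Random Nodes.** Lee and Sidiropoulos [15] embed graphs of bounded pathwidth into random trees with bounded distortion; see [16] for spanning trees. Theorem 3 is a statement of this kind for function spaces. Determinantal nodes have been used for interpolation with Hilbert-space error bounds [20]. We need an $\ell_1$ bound that is free of the number of nodes.

### 1.5 Notations

The letter $\mathrm D$ is the derivative, and $D$ is the dimension. The action of an MDO or of a measurement operator is written with braces. We fix an arbitrary norm $\|\cdot\|_{\mathcal Z'}$ on $\mathbb R^D$, with dual norm $\|\cdot\|_{\mathcal Z}$. The associated inner norm of an $\mathbb R^D$-valued measure is

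$$\|\boldsymbol\mu\|_{\mathcal M}=\sup\sum_i\|\boldsymbol\mu(B_i)\|_{\mathcal Z'},$$

with the supremum taken over finite Borel partitions $(B_i)$ of $\mathbb R$. The exponent conjugate to $p$ is $p'$.

## 2 Function Spaces of Finite Memory

### 2.1 Definitions

Let $I=(\alpha,\beta]$ be a bounded interval, let $\mathcal E$ be a finite set, and put $\Omega=I\times\mathcal E$. The first coordinate of a point of $\Omega$ is its *time*. We write $\mathrm dx$ for the product of Lebesgue measure and counting measure. A *mesh* is a partition of $I$ into finitely many intervals $J_i=(\tau_{i-1},\tau_i]$. Its *cells* are the sets $J_i\times\{e\}$.

**Definition 1.** Let $\mathcal S$ be a space of real functions on $\Omega$, of finite dimension $r\ge1$. It has *memory at most $R$* if there is a mesh with two properties.

1. Every element of $\mathcal S$ is uniformly continuous on every cell.
2. For every $i$, we have $\dim\mathcal S_i^-+\dim\mathcal S_i^+\ge r-R$. Here, $\mathcal S_i^-$ consists of the elements that vanish at all times $t>\tau_{i-1}$, and $\mathcal S_i^+$ of those that vanish at all times $t\le\tau_i$.

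Both properties survive a refinement of the mesh. A *weight* is a positive function that is constant on the cells of some refinement. Given a weight $w$, let $\phi_1,\dots,\phi_r$ be an orthonormal basis of $\mathcal S$ in $L_2(w\,\mathrm dx)$. We put

$$K_w(x,x')=\sum_k\phi_k(x)\phi_k(x'),\qquad \Psi(x_1,\dots,x_r)=\det[\phi_k(x_j)].$$

A function or measure $u$ on $\Omega$ *represents* a functional $z\in\mathcal S'$ if $\int\eta u=z(\eta)$ for all $\eta\in\mathcal S$. A representing function has $L_p$ norm at least

$$\|z\|_{(p)}=\sup\{z(\eta):\ \eta\in\mathcal S,\ \|\eta\|_{L_{p'}}\le1\}.$$

Each weight provides two linear rules of representation.

- The *least-squares rule* is $T_wz=w\sum_kz(\phi_k)\phi_k$.
- The *determinantal rule* draws $(X_1,\dots,X_r)$ with density $\Psi^2\prod_jw(x_j)/r!$. Almost surely, there are unique coefficients $\gamma_j(z)$ such that $\sum_j\gamma_j(z)\delta_{X_j}$ represents $z$.

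### 2.2 Two Average Bounds

The next two propositions state that, whatever the weight, both rules are good on average over point evaluations. Their proofs are in Appendix A.1.

**Proposition 1.** If $\mathcal S$ has memory at most $R$, then every weight satisfies

$$\iint|K_w(x,x')|\,w(x)w(x')\,\mathrm dx\,\mathrm dx'\le2R\int w\,\mathrm dx.$$

**Proposition 2.** If $\mathcal S$ has memory at most $R$ and $\int w\,\mathrm dx=1$, then

$$\int\mathbb E\sum_{j=1}^r|\gamma_j(\delta_x)|\;w(x)\,\mathrm dx\le48^{R-1}.$$

### 2.3 Uniform Bounds

A suitable weight makes these bounds uniform. This is the content of Theorem 1, which is proved in Appendix A.2.

**Theorem 1.** Let $\mathcal S$ have memory at most $R$, and let $\varepsilon>0$.

1. There is a weight such that $\|T_wz\|_{L_1}\le(2R+\varepsilon)\|z\|_{(1)}$ for all $z\in\mathcal S'$.
2. There is a weight such that $\mathbb E\sum_j|\gamma_j(z)|\le(48^{R-1}+\varepsilon)\|z\|_{(1)}$ for all $z\in\mathcal S'$.
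3. For each $1\le p\le\infty$, there is a linear map $T:\mathcal S'\to L_p(\Omega)$ such that $Tz$ represents $z$ and $\|Tz\|_{L_p}\le(2R+\varepsilon)\|z\|_{(p)}$.

By transposition, Item 1 says that the $L_2(w)$-orthogonal projector onto $\mathcal S$ has sup-norm at most $2R+\varepsilon$. Item 3 says that $\mathcal S$ is $(2R+\varepsilon)$-complemented in $L_{p'}$. This applies to the span of any piecewise continuous basis whose supporting intervals overlap at most $R$ times, however ill-conditioned that basis is.

## 3 The Measurement Model

### 3.1 Set of Assumptions

**Assumption 1.** The operator $\mathbf L$ is a $D\times D$ MDO with constant real coefficients and $\det\mathbf L\ne0$.

We use the following consequences of the Smith form [1, Section 3.2], [23]. The null space $\mathcal N_{\mathbf L}$ is a shift-invariant space of exponential polynomials, of dimension $N=\deg\det\mathbf L$. Every solution of $\mathbf L\{\mathbf f\}=\mathbf 0$ on an open interval is the restriction of a unique element of $\mathcal N_{\mathbf L}$. There is a unique causal Green's matrix $\mathbf G$. The native space $\mathcal M_{\mathbf L}$ consists of the distributions $\mathbf f$ for which $\mathbf L\{\mathbf f\}$ is a finite measure.

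**Assumption 2.** Each measurement $\boldsymbol\nu_m$ is a distribution supported in a compact interval $[\alpha_m,\beta_m]$, possibly a point. Moreover, $\boldsymbol\eta_m=\mathbf G^\top(-\cdot)*\boldsymbol\nu_m$ is a function that is continuous apart from finitely many jumps. We take it left-continuous.

Fix $I=(\alpha,\beta]$ with $\alpha<\alpha_m$ and $\beta_m<\beta$ for all $m$. If $\boldsymbol\mu=\mathbf L\{\mathbf f\}$, then $\mathbf f=\mathbf q+\mathbf G*(1_I\boldsymbol\mu)$ on $(\alpha,\beta)$ for a unique $\mathbf q\in\mathcal N_{\mathbf L}$. The measurements of $\mathbf f$ are

$$[\mathbf V\{\mathbf f\}]_m=\langle\boldsymbol\nu_m,\mathbf q\rangle+\int_I\boldsymbol\eta_m^\top\,\mathrm d\boldsymbol\mu. \tag{4}$$

Measurements with continuous $\boldsymbol\eta_m$ are those of [1, Corollary 1]. By allowing jumps, we also cover the samples (1) of functions of bounded variation, read as right limits.

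**Assumption 3.** The operator $\mathbf V:\mathcal M_{\mathbf L}\to\mathbb R^M$ is onto and is injective on $\mathcal N_{\mathbf L}$, and $M>N$.

The *overlap* and the *memory* of the problem are

$$\omega=\max_t\#\{m:\alpha_m<t<\beta_m\},\qquad R=N+\omega.$$

Point samples have $\omega=0$, even when several are taken at the same time.

### 3.2 Elimination of the Null Space

Let $\mathcal A$ be the set of $\mathbf a\in\mathbb R^M$ for which $\sum_ma_m\boldsymbol\nu_m$ annihilates $\mathcal N_{\mathbf L}$. It has dimension $M-N$. We put $\boldsymbol\eta_{\mathbf a}=\sum_ma_m\boldsymbol\eta_m$. The proof of Proposition 3 is in Appendix A.3.

**Proposition 3.** Under Assumptions 1 to 3, the following properties hold.

1. For $\mathbf a\in\mathcal A$, we have $\mathbf a^\top\mathbf V\{\mathbf f\}=\int_I\boldsymbol\eta_{\mathbf a}^\top\,\mathrm d\mathbf L\{\mathbf f\}$.
2. Suppose that a measure $\boldsymbol\mu$ on $I$ satisfies $\int\boldsymbol\eta_{\mathbf a}^\top\mathrm d\boldsymbol\mu=\mathbf a^\top\mathbf y$ for all $\mathbf a\in\mathcal A$. Then exactly one $\mathbf f$ has $\mathbf L\{\mathbf f\}=\boldsymbol\mu$ and $\mathbf V\{\mathbf f\}=\mathbf y$, and it is linear in $(\boldsymbol\mu,\mathbf y)$.
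3. Let $\mathcal E\subset\mathbb R^D$ be a finite spanning set. The functions $\eta_{\mathbf a}(t,\mathbf e)=\mathbf e^\top\boldsymbol\eta_{\mathbf a}(t)$, $\mathbf a\in\mathcal A$, form a space $\mathcal S$ of dimension $M-N$ and of memory at most $R$.

The bound in Item 3 does not depend on the size of $\mathcal E$. This is why the choice of inner norm will cost nothing.

## 4 Non-Adaptive Resolution of Vector-Valued Inverse Problems

### 4.1 Main Results

Let $\mathcal H$ be the space of those $\mathbf f$ whose control is square-integrable and vanishes outside $I$. A *matrix weight* is a piecewise constant function $\mathbf W$ on $I$ with symmetric positive definite values. Its energy is

$$\mathcal Q_{\mathbf W}(\mathbf f)=\int_I\mathbf L\{\mathbf f\}^\top\,\mathbf W^{-1}\,\mathbf L\{\mathbf f\}\,\mathrm dt.$$

The three theorems below are proved in Appendix A.4.

**Theorem 2.** Let Assumptions 1 to 3 hold, fix an inner norm, and let $\varepsilon>0$.

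1. There is a matrix weight $\mathbf W$ with the following property. For every $\mathbf y\in\mathbb R^M$, the unique minimizer $\mathbf f_{\mathbf y}$ of $\mathcal Q_{\mathbf W}$ among the interpolants in $\mathcal H$ satisfies
$$\|\mathbf L\{\mathbf f_{\mathbf y}\}\|_{\mathcal M}\le(2R+\varepsilon)\operatorname{opt}(\mathbf y).$$

2. For every $\lambda>0$, there are a matrix weight $\mathbf W$ and numbers $\sigma_m>0$ with the following property. For every $\mathbf y\in\mathbb R^M$, the smoothing spline
$$\mathbf f_{\mathbf y}=\operatorname*{argmin}_{\mathbf f\in\mathcal H}\ \sum_m\sigma_m^{-2}\big(y_m-[\mathbf V\{\mathbf f\}]_m\big)^2+\mathcal Q_{\mathbf W}(\mathbf f)$$
satisfies $\mathcal J(\mathbf f_{\mathbf y})\le(2R+2+\varepsilon)\inf_{\mathcal M_{\mathbf L}}\mathcal J$, where
$$\mathcal J(\mathbf f)=\|\mathbf y-\mathbf V\{\mathbf f\}\|_1+\lambda\|\mathbf L\{\mathbf f\}\|_{\mathcal M}.$$

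**Theorem 3.** Let Assumptions 1 to 3 hold, fix an inner norm, and let $\varepsilon>0$. There is a joint law of knots $x_1,\dots,x_{M-N}\in I$ and of unit vectors $\mathbf e_1,\dots,\mathbf e_{M-N}$ with two properties.

1. Almost surely, every $\mathbf y$ has exactly one interpolant $\mathbf f_{\mathbf y}$ of the form (3).
2. For every fixed $\mathbf y$,
$$\mathbb E\,\|\mathbf L\{\mathbf f_{\mathbf y}\}\|_{\mathcal M}\le(48^{R-1}+\varepsilon)\operatorname{opt}(\mathbf y).$$

Theorem 3 applies to every data fidelity. Indeed, let $\mathbf f^\star$ solve a regularized problem, and apply the theorem to the vector $\mathbf V\{\mathbf f^\star\}$. The random $M$-dimensional spline space then contains a function with the same fidelity as $\mathbf f^\star$, and with an expected regularization cost that is larger by at most the stated factor.

For the next statement, the $L_p$ norm of a vector function is the $\ell_p$ norm of the $L_p$ norms of its components.

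**Theorem 4.** Let Assumptions 1 to 3 hold, let $1\le p\le\infty$, and let $\varepsilon>0$. There is a linear map $\mathbf y\mapsto\mathbf f_{\mathbf y}$ such that $\mathbf V\{\mathbf f_{\mathbf y}\}=\mathbf y$ and

$$\|\mathbf L\{\mathbf f_{\mathbf y}\}\|_{L_p}\le(2R+\varepsilon)\inf\{\|\mathbf L\{\mathbf f\}\|_{L_p}:\ \mathbf V\{\mathbf f\}=\mathbf y\}.$$

### 4.2 Sharpness

The *ratio* of an interpolation method is the least $C$ such that $\|\mathbf L\{\mathbf f_{\mathbf y}\}\|_{\mathcal M}\le C\operatorname{opt}(\mathbf y)$ for all $\mathbf y$. For a random method, the left side is replaced by its expectation. Theorem 5 is proved in Appendix A.5.

**Theorem 5.** Let $\mathbf L=\mathrm D\,\mathbf I$, so that $D=N$. Let $\|\cdot\|_{\mathcal Z'}$ be the $\ell_1$ norm, and let $\varepsilon>0$. Each of the following holds for some point samples (1) that satisfy Assumption 3.

1. Let $N$ be a power of two. Every linear interpolation method, deterministic or random, has ratio at least $N-\varepsilon$.
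2. Let $N=2$ and $M\ge3$. For every set of $M-2$ knots, there is a $\mathbf y$ with $\operatorname{opt}(\mathbf y)\le1$ for which every interpolating spline with these knots has total variation at least $M-2-\varepsilon$.
3. Let $N=2$ and $M\ge3$. The unweighted spline, given by $\mathbf W=\mathbf I$, has ratio at least $M-2-\varepsilon$.
4. Let $N=1$, $M\ge2$, and $\lambda=M^{-1/4}$. No linear method minimizes $\|\mathbf y-\mathbf V\{f\}\|_2+\lambda\|\mathrm D f\|_{\mathcal M}$ for all $\mathbf y$ within a factor smaller than $M^{1/4}/8$.

### 4.3 Discussion on the Role of Adaptivity

For local measurements and a system of fixed order, adaptivity gains only a constant factor in the interpolation problem (2). It can gain more in two situations.

The first is a mismatch between the exponents of the fidelity and of the regularizer, as in Item 4 of Theorem 5. This agrees with the statistical advantage of nonlinear estimators over classes of bounded variation [22]. Our theorems compare objective values and do not bound estimation errors.

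The second is nonlocality. If $\mathbf L$ is the scalar identity and the measurements are $M$ Rademacher functions, the best linear ratio is the projection constant of $\ell_1^M$. This constant has order $\sqrt M$ [24], so some dependence on $\omega$ is necessary.

Theorems 2 and 3 also hold for the outer norms of [1], with an additional factor $D$. Indeed, a monotone norm of $\mathbf v$ lies between $\max_d\kappa_d|v_d|$ and $\sum_d\kappa_d|v_d|$, where $\kappa_d$ is the norm of the $d$th basis vector. An outer norm is thus within a factor $D$ of a weighted $\ell_1$ inner norm.

## 5 Examples

### 5.1 Paths Through Hyperplanes

For $\mathbf L=\mathrm D\,\mathbf I$ and $t_1<\dots<t_M$, problem (2) asks for the shortest path that visits the hyperplanes $\{\mathbf v:\mathbf c_m^\top\mathbf v=y_m\}$ in order. Suppose that the normals are nonzero and span $\mathbb R^D$. By Theorem 2, a path that is linear in the offsets $\mathbf y$ has length at most $2D+\varepsilon$ times the minimum. This holds in every norm and for any number of hyperplanes.

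### 5.2 First-Order Systems

Consider $\mathrm D\mathbf f=\mathbf A(t)\mathbf f+\mathbf P(t)\boldsymbol\mu$, with continuous coefficients, a state in $\mathbb R^N$, and any number of controls. Let $\boldsymbol\Phi$ be the transition matrix. For the samples (1), variation of constants gives (4) with

$$\boldsymbol\eta_m(s)=1_{s\le t_m}\,\mathbf P(s)^\top\boldsymbol\Phi(t_m,s)^\top\mathbf c_m.$$

For $s\le t_m$, each entry of $\boldsymbol\eta_m(s)$ is the $m$th sample of a free motion that does not depend on $m$. For $s>t_m$, it is zero. Besides (4), these are the only properties of the system that our proofs use. Hence, under Assumption 3, Theorems 2 to 4 hold with $R=N$ and with $\boldsymbol\mu$ in place of $\mathbf L\{\mathbf f\}$. In (3), the Green's matrix becomes the impulse response $1_{t\ge x_k}\boldsymbol\Phi(t,x_k)\mathbf P(x_k)$.

Controllability is not needed. For the two damped masses of [1, Section 5.3], where $N=4$, one weighted spline is optimal up to $8+\varepsilon$. This holds for every damping coefficient and every sampling pattern that satisfies Assumption 3.

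## 6 Conclusion

With local measurements, the minimal total variation of a vector-valued interpolant is attained, up to a factor that depends only on the memory, by methods that are fixed before the data arrive. One can keep the Hilbert-space algorithm and change its weight. One can also keep the sparse form (3) and draw its knots at random.

### 6.1 Computational Challenges

Our weights come from a fixed-point theorem. They need to be found only once per design, but we give no efficient algorithm for this task. We also do not know whether the exponential constant of Theorem 3 is necessary. Our lower bound for random methods is only linear in $N$.

## A Appendix

### A.1 Proofs of Section 2.2

Both sides of Proposition 1 are homogeneous of degree one in $w$. We may therefore assume that $\rho=w\,\mathrm dx$ is a probability measure. After an increasing, piecewise linear change of time, we may also assume that $I=(0,1]$ and that the time of a $\rho$-distributed point is uniform.

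**Proof of Proposition 1.** Let $k(s,t)$ be the conditional mean of $|K_w(x,x')|$ under $\rho\otimes\rho$, given that $x$ has time $s$ and $x'$ has time $t$. We must show that $\iint k\le2R$.

Fix $c\in J_i$. The spaces $\mathcal S_i^-$ and $\mathcal S_i^+$ are orthogonal. Complete orthonormal bases of these two spaces to an orthonormal basis of $\mathcal S$. This requires at most $R$ further functions $\psi_l$, so $F=\sum_l\psi_l^2$ satisfies $\int F\,\mathrm d\rho\le R$.

Let $x$ have time less than $c$ and $x'$ time greater than $c$. The elements of $\mathcal S_i^+$ vanish at $x$, and those of $\mathcal S_i^-$ vanish at $x'$. Since $K_w$ does not depend on the basis,

$$|K_w(x,x')|=\Big|\sum_l\psi_l(x)\psi_l(x')\Big|\le\frac{F(x)+F(x')}2.$$

Let $\bar F(t)$ be the conditional mean of $F$ at time $t$. Then $k(c-h,c+h)\le\frac12\big(\bar F(c-h)+\bar F(c+h)\big)$, and so

$$\int_0^{\min(c,1-c)}k(c-h,c+h)\,\mathrm dh\le\frac12\int_0^1\bar F\le\frac R2.$$

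The function $k$ is symmetric, and $(c,h)\mapsto(c-h,c+h)$ has Jacobian 2. Integration over $c$ gives $\iint k\le2\cdot2\cdot R/2=2R$. ∎

Proposition 2 rests on a combinatorial lemma. It says that a unit jump that has been deleted from a function with few levels can be located well on average.

In the lemma, step functions are integer-valued and have finitely many jumps. Their values at the jumps are ignored. On an interval $J$, the *first time* at which a condition holds is the infimum of the times at which it holds, or the right end of $J$ if there are none. The *last time* is defined symmetrically.

**Lemma 1.** Let $J$ be a bounded open interval and $R\ge1$. To every step function $k$ on $J$, one can assign a function $\pi_k\ge0$ with $\int_J\pi_k\le1$, in such a way that the following holds. Let $h:J\to\{0,\dots,R\}$ be a step function, let $U$ be the set of points at which it jumps by exactly $+1$, and put $h_u=h-1_{\{t>u\}}$. Then

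$$\sum_{u\in U}\frac1{\pi_{h_u}(u)}\le48^{R-1}|J|.$$

Moreover, $\pi_k(u)$ is a Borel function of $u$ and of the jump locations of $k$.

**Proof.** Let $Q(k)$ be the open interval from the last time at which $k=R$ to the first time at which $k=-1$. If it is empty, put $\pi_k=0$. The function $h_u$ can equal $R$ only before $u$, and $-1$ only after $u$. It takes neither value near $u$. Hence $u\in Q(h_u)$.

For $R=1$, let $\pi_k$ be the uniform density on $Q(k)$. The interval $Q(h_u)$ consists of the run of zeros of $h$ that ends at $u$ and the run of ones that starts there. These intervals are disjoint for distinct $u$, which proves the claim.

Now let $R\ge2$, assume the lemma for $R-1$, and put $C=48^{R-2}$. For an open interval $K\subset J$, let $\pi^-_{K,k}$ and $\pi^+_{K,k}$ be the functions that the induction hypothesis assigns to $k|_K$ and to $(k-1)|_K$. We extend them by zero. Then

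$$\sum_{u\in U\cap K}\frac1{\pi^-_{K,h_u}(u)}\le C|K|\quad\text{if }h\le R-1\text{ on }K,\qquad \sum_{u\in U\cap K}\frac1{\pi^+_{K,h_u}(u)}\le C|K|\quad\text{if }h\ge1\text{ on }K. \tag{5}$$

*Construction.* For $\ell<\ell'$, an *upcrossing* from $\ell$ to $\ell'$ is a closed interval $[a,b]$, possibly a point, such that the function equals $\ell$ just before $a$, equals $\ell'$ just after $b$, and lies strictly between these values on $(a,b)$. Distinct upcrossings from $\ell$ to $\ell'$ are disjoint.

Write $Q=Q(k)$. Let $K_1$ be obtained by extending $Q$ to the right, up to the first subsequent time at which $k=R-1$. Let $K_2$ be obtained by extending $Q$ to the left, down to the last preceding time at which $k=0$. Let $\mathcal F$ be the following family of open intervals, each with a sign $s(K)$:

- (a) the maximal subintervals of $Q$ on which $k\le R-2$, with sign $-$;
- (b) the maximal subintervals of $Q$ on which $k\ge1$, with sign $+$;
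- (c) the interiors of the convex hulls of two consecutive upcrossings of $k|_Q$ from $0$ to $R-1$, with sign $-$.

The lengths in these three groups add up to at most $|Q|$, $|Q|$, and $2|Q|$. Consequently,

$$\pi_k=\frac17\,\pi^-_{K_1,k}+\frac17\,\pi^+_{K_2,k}+\frac57\sum_{K\in\mathcal F}\frac{|K|}{4|Q|}\,\pi^{s(K)}_{K,k}$$

has integral at most 1. All endpoints are jumps of $k$ or ends of $J$, and they are selected according to the finite sequence of values of $k$. This gives measurability.

*Verification.* Call the values $0$ and $R$ *extreme*. Let $u\in U$ and $k=h_u$. At least one of three cases occurs.

*Case 1: the first extreme value of $h$ after $u$ is $0$, or there is none.* Then $K_1$ is the maximal open interval around $u$ on which $h\le R-1$. Distinct intervals of this kind are disjoint. By (5), these points contribute at most $7C|J|$.

*Case 2: the last extreme value of $h$ before $u$ is $R$, or there is none.* Then $K_2$ is the maximal open interval around $u$ on which $h\ge1$. These points also contribute at most $7C|J|$.

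*Case 3: $u$ lies in an upcrossing $[a,b]$ of $h$ from $0$ to $R$.* The interval $Q$ runs from the last time before $a$ at which $h=R$ to the first time after $b$ at which $h=0$. It therefore depends on the upcrossing only. It lies between the previous upcrossing and the next one, so the intervals $Q$ of all upcrossings have total length at most $2|J|$.

Let $a'$ be the first time after $a$ at which $h\ge R-1$. Let $b'$ be the last time before $b$ at which $h\le1$. Both lie in $[a,b]$. We distinguish three classes of points $u$.

- Suppose that $u\le a'$. Then $h\le R-2$ from just before $a$ up to $u$, which forces $u<b$. Also, $k\le R-2$ on $(u,b)$, and $k=R-1$ just after $b$. The interval of type (a) that contains $u$ thus runs from the last time before $a$ at which $h\ge R-1$ up to $b$. On it, $h\le R-1$.

- Suppose that $u\ge b'$. Then $h\ge2$ from $u$ up to just after $b$, which forces $u>a$. Also, $k\ge1$ on $(a,u)$, and $k=0$ just before $a$. The interval of type (b) that contains $u$ thus runs from $a$ to the first time after $b$ at which $h\le1$. On it, $h\ge1$.

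- Suppose that $a'<u<b'$. Then $[a,a']$ and $[b',b]$ are upcrossings of $k$ from $0$ to $R-1$. They are consecutive, because $k\ge1$ on $(a,u)$ and $k\le R-2$ on $(u,b)$. Hence $(a,b)$ is of type (c). On it, $h\le R-1$.

Within each class, the interval $K\in\mathcal F$ that we have found does not depend on $u$. By (5), each class contributes at most $\frac75\cdot\frac{4|Q|}{|K|}\cdot C|K|=\frac{28}5C|Q|$. Case 3 therefore contributes at most $3\cdot\frac{28}5\cdot2\,C|J|=33.6\,C|J|$.

The total is at most $(7+7+33.6)\,C|J|\le48\,C|J|$. ∎

**Proof of Proposition 2.** Let $g$ be the step function that equals $\dim\mathcal S_i^-$ on $J_i$. Consider $\mathbf x=(x_1,\dots,x_r)$ with $\Psi(\mathbf x)\ne0$. After discarding a null set, we may assume that the times $u_j$ of the $x_j$ are distinct and avoid the mesh points. Let $n(t)=\#\{j:u_j<t\}$.

Evaluation at $\mathbf x$ is injective on $\mathcal S$, and hence on $\mathcal S_i^\pm$. For $t\in J_i$, this gives

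$$n(t)\ge\dim\mathcal S_i^-,\qquad r-n(t)\ge\dim\mathcal S_i^+.$$

Therefore, $h=n-g$ takes its values in $\{0,\dots,R\}$. It jumps by $+1$ at each $u_j$. The function $h_{u_j}$ depends only on the points other than $x_j$. We write $\pi_j$ for the function that Lemma 1 assigns to it on $(0,1)$, so that $\sum_j1/\pi_j(u_j)\le48^{R-1}$.

By Cramer's rule, $\gamma_j(\delta_x)$ is the value of $\Psi$ with $x$ in place of $x_j$, divided by $\Psi(\mathbf x)$. The quantity to be estimated is thus at most

$$\frac1{r!}\sum_j\int\Big(\int|\Psi(\mathbf x)|\,\mathrm d\rho(x_j)\Big)^2\prod_{l\ne j}\mathrm d\rho(x_l).$$

Time is uniform under $\rho$, so $\int\pi_j(u_j)\,\mathrm d\rho(x_j)\le1$. By the Cauchy–Schwarz inequality, the last display is at most

$$\frac1{r!}\int_{\Psi\ne0}\Psi(\mathbf x)^2\sum_j\frac1{\pi_j(u_j)}\,\mathrm d\rho^{\otimes r}\le48^{R-1},$$

since $\int\Psi^2\,\mathrm d\rho^{\otimes r}=r!$. ∎

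### A.2 Proofs of Section 2.3

We use Ky Fan's inequality [21] in the following form. Let $\Delta$ be a compact convex subset of a Euclidean space. Let $\Phi:\Delta\times\Delta\to\mathbb R$ be continuous and concave in its second argument, with $\Phi(\xi,\xi)\le C$ for all $\xi$. Then some $\xi\in\Delta$ satisfies $\Phi(\xi,\xi')\le C$ for all $\xi'\in\Delta$.

Let $0<\theta<1$. For a mesh with cells $\Omega_1,\dots,\Omega_n$, put

$$\Delta=\Big\{\xi\in\mathbb R^n:\ \sum_j\xi_j=1,\ \xi_j\ge\theta/n\Big\},\qquad w_\xi=\xi_j/|\Omega_j|\ \text{ on }\Omega_j.$$

**Proof of Theorem 1.**

*Items 1 and 2.* For Item 1, put $\Lambda_w(z)=\|T_wz\|_{L_1}$ and $C=2R$. For Item 2, put $\Lambda_w(z)=\mathbb E\sum_j|\gamma_j(z)|$ and $C=48^{R-1}$. In both cases, $\Lambda_w$ is a seminorm on $\mathcal S'$. It is finite in the second case because Cramer's rule leaves a bounded integrand. Propositions 1 and 2 give

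$$\int\Lambda_w(\delta_x)\,w(x)\,\mathrm dx\le C\qquad\text{whenever }\int w\,\mathrm dx=1. \tag{6}$$

The unit ball of $\|\cdot\|_{(1)}$ is the closed convex hull of the functionals $\pm\delta_x$. Hence

$$\Lambda_w(z)\le\Lambda_w^*\,\|z\|_{(1)},\qquad\text{where }\Lambda_w^*=\sup_x\Lambda_w(\delta_x)<\infty.$$

By uniform continuity, we can choose a mesh such that $\|\delta_x-\delta_{x'}\|_{(1)}\le\theta$ whenever $x$ and $x'$ lie in the same cell.

Let $g_j(\xi)$ be the average of $\Lambda_{w_\xi}(\delta_x)$ over $x\in\Omega_j$. It is continuous on $\Delta$. In the first case, this is because the inverse Gram matrix is continuous. In the second case, Cramer's rule in a fixed basis of $\mathcal S$ expresses $g_j$ as a quotient of polynomials in $\xi$ with a positive denominator.

By (6), Ky Fan's inequality applies to $\Phi(\xi,\xi')=\sum_j\xi_j'g_j(\xi)$. For each $j$, some $\xi'\in\Delta$ has $\xi'_j\ge1-\theta$. We thus obtain a $\xi$ with $g_j(\xi)\le C/(1-\theta)$ for all $j$. For $w=w_\xi$, the oscillation of $\Lambda_w(\delta_x)$ on a cell is at most $\theta\Lambda_w^*$. It follows that

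$$\Lambda_w^*\le\frac C{1-\theta}+\theta\Lambda_w^*.$$

So $\Lambda_w^*\le C/(1-\theta)^2$, and it remains to take $\theta$ small.

*Item 3.* Choose a mesh so fine that the cell averages $\bar\eta$ satisfy $\|\eta-\bar\eta\|_{L_{p'}}\le\theta\|\eta\|_{L_{p'}}$ for all $\eta\in\mathcal S$. They form a space $\bar{\mathcal S}$ of dimension $r$ and of memory at most $R$. In this part of the proof, step functions are constant on the cells of this mesh. They satisfy $\int\eta u=\int\bar\eta u$. By the Hahn–Banach theorem in the space of step functions, every $z$ is represented by a step function $u$ with

$$\|u\|_{L_p}\le\|z\|_{(p)}/(1-\theta).$$

Let $\bar K_w$ be the kernel of $\bar{\mathcal S}$, and put

$$P_wu(x)=w(x)\int\bar K_w(x,x')\,u(x')\,\mathrm dx'.$$

This step function also represents $z$. It depends only on $z$, and does so linearly. It remains to find $w$ such that $P_w$ has norm at most $2R/(1-\theta)$ on step functions in $L_p$.

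For $(\xi,\zeta)\in\Delta^2$, put $u_\xi=w_\xi^{1/p}$, $v_\zeta=w_\zeta^{1/p'}$, and $w=u_\xi/v_\zeta$. Define

$$\Phi\big((\xi,\zeta),(\xi',\zeta')\big)=\iint v_{\zeta'}(x)\,w(x)\,|\bar K_w(x,x')|\,u_{\xi'}(x')\,\mathrm dx\,\mathrm dx'.$$

This function is continuous. It is concave in $(\xi',\zeta')$, being a nonnegative combination of the functions $(\zeta_i')^{1/p'}(\xi_j')^{1/p}$.

The space $\bar{\mathcal S}/v_\zeta$ has memory at most $R$. Its kernel for the weight $u_\xi v_\zeta$ is $\bar K_w(x,x')/(v_\zeta(x)v_\zeta(x'))$. By Proposition 1 and Hölder's inequality,

$$\Phi\big((\xi,\zeta),(\xi,\zeta)\big)=\iint u_\xi(x)\,|\bar K_w(x,x')|\,u_\xi(x')\,\mathrm dx\,\mathrm dx'\le2R\int u_\xi v_\zeta\le2R.$$

Ky Fan's inequality provides one $w$ for which $\Phi\le2R$ for all $(\xi',\zeta')$.

A step function $u$ of unit $L_p$ norm satisfies $|u|\le(1-\theta)^{-1/p}u_{\xi'}$ for some $\xi'\in\Delta$. For $p<\infty$, take $\xi_j'=(1-\theta)\int_{\Omega_j}|u|^p+\theta/n$; for $p=\infty$, any $\xi'$ works. The analogous bound holds for a step function $v$ of unit $L_{p'}$ norm. Therefore, $|\int vP_wu|\le2R/(1-\theta)$. The map $Tz=P_wu$ has norm at most $2R/(1-\theta)^2$. ∎

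### A.3 Proofs of Section 3.2

**Proof of Proposition 3.** Item 1 follows from (4). For Item 2, the vector $\mathbf y-\mathbf V\{\mathbf G*\boldsymbol\mu\}$ is orthogonal to $\mathcal A$. It therefore equals $\mathbf V\{\mathbf q\}$ for a unique $\mathbf q\in\mathcal N_{\mathbf L}$, and $\mathbf f=\mathbf q+\mathbf G*\boldsymbol\mu$.

We turn to Item 3. If $\mathbf a\in\mathcal A$ and $\eta_{\mathbf a}=0$, then $\mathbf a$ is orthogonal to the range of $\mathbf V$, so $\mathbf a=\mathbf 0$. This gives the dimension.

By causality, $\boldsymbol\eta_m(s)=\mathbf 0$ for $s>\beta_m$. On $(0,\infty)$, the $d$th column of $\mathbf G$ agrees with some $\mathbf p_d\in\mathcal N_{\mathbf L}$. The $d$th entry of $\boldsymbol\eta_m(s)$ is thus $\langle\boldsymbol\nu_m,\mathbf p_d(\cdot-s)\rangle$ for $s<\alpha_m$. By left-continuity, this also holds for $s=\alpha_m$. Since $\mathcal N_{\mathbf L}$ is shift-invariant, every $\mathbf a\in\mathcal A$ satisfies

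$$\boldsymbol\eta_{\mathbf a}=\mathbf 0\quad\text{outside}\quad\Big(\min_{a_m\ne0}\alpha_m,\ \max_{a_m\ne0}\beta_m\Big]. \tag{7}$$

Take a mesh that contains all the points $\alpha_m$ and $\beta_m$, and all the jumps of the $\boldsymbol\eta_m$ in $I$. Fix $i$. Call an index $m$ *left* if $\beta_m\le\tau_{i-1}$, and *right* if $\alpha_m\ge\tau_i$. Every other index has $(\tau_{i-1},\tau_i)\subset(\alpha_m,\beta_m)$, so there are at most $\omega$ of them.

Impose on $\mathbf a\in\mathcal A$ that these other coordinates vanish and that the left part $\mathbf a^-$ of $\mathbf a$ belong to $\mathcal A$. These are at most $\omega+N$ linear conditions. Under them, the right part $\mathbf a^+=\mathbf a-\mathbf a^-$ also belongs to $\mathcal A$. By (7), $\eta_{\mathbf a^\pm}\in\mathcal S_i^\pm$. Hence $\mathcal S_i^-\oplus\mathcal S_i^+$ has codimension at most $R$. ∎

### A.4 Proofs of Section 4.1

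Let $0<\theta<1$. By compactness, there is a finite set $\mathcal E$ of unit vectors of $\mathcal Z'$ such that

$$\max_{\mathbf e\in\mathcal E}|\mathbf e^\top\mathbf v|\ge(1-\theta)\|\mathbf v\|_{\mathcal Z}\qquad\text{for all }\mathbf v\in\mathbb R^D.$$

This set spans $\mathbb R^D$. Let $\mathcal S$ be the space of Proposition 3, and define $z_{\mathbf y}\in\mathcal S'$ by $z_{\mathbf y}(\eta_{\mathbf a})=\mathbf a^\top\mathbf y$. By Item 1 of that proposition, every interpolant satisfies $|\mathbf a^\top\mathbf y|\le\sup_t\|\boldsymbol\eta_{\mathbf a}(t)\|_{\mathcal Z}\,\|\mathbf L\{\mathbf f\}\|_{\mathcal M}$. Therefore,

$$\|z_{\mathbf y}\|_{(1)}\le\operatorname{opt}(\mathbf y)/(1-\theta). \tag{8}$$

Conversely, suppose that $u$ represents $z_{\mathbf y}$. By Item 2 of Proposition 3,

$$\boldsymbol\mu=\sum_{\mathbf e\in\mathcal E}u(\cdot,\mathbf e)\,\mathbf e \tag{9}$$

is the control of a unique interpolant. Moreover, $\|\boldsymbol\mu\|_{\mathcal M}$ is at most the total mass of $|u|$. In each of the following proofs, $\theta$ and the tolerance in Theorem 1 are taken small enough in terms of $\varepsilon$.

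**Proof of Theorem 2.**

*Item 1.* Take $w$ from Item 1 of Theorem 1, and let $u=T_wz_{\mathbf y}$. Then $u=w\,\eta_{\mathbf a}$ for some $\mathbf a\in\mathcal A$, so (9) becomes

$$\boldsymbol\mu=\mathbf W\boldsymbol\eta_{\mathbf a},\qquad\text{where }\mathbf W(t)=\sum_{\mathbf e\in\mathcal E}w(t,\mathbf e)\,\mathbf e\mathbf e^\top.$$

The matrix weight $\mathbf W$ does not depend on $\mathbf y$. Any other interpolant in $\mathcal H$ has a control $\boldsymbol\mu+\boldsymbol\mu'$ with

$$\int_I\boldsymbol\mu^\top\mathbf W^{-1}\boldsymbol\mu'=\int_I\boldsymbol\eta_{\mathbf a}^\top\boldsymbol\mu'=0.$$

Thus $\boldsymbol\mu$ is the control of the unique minimizer of $\mathcal Q_{\mathbf W}$. The bound follows from Theorem 1 and (8).

*Item 2.* We treat the residuals as additional controls. Number the measurements so that $\beta_1\le\dots\le\beta_M$. Lengthen the time axis by inserting a half-open unit interval $H_m$ immediately after $\beta_m$; ties are inserted in the order of $m$. Extend $\eta_{\mathbf a}$ by the value $\lambda a_m$ on $H_m\times\mathcal E$.

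The extended space has memory at most $R+1$. At an interval of the original mesh, the splitting of Appendix A.3 still applies. At $H_m$, we impose three sets of conditions:

- $a_m=0$;
- $a_l=0$ for all $l>m$ with $\alpha_l<\beta_m$;
- the part of $\mathbf a$ with indices $l<m$ belongs to $\mathcal A$.

The intervals $(\alpha_l,\beta_l)$ in the second set share the points just before $\beta_m$, so there are at most $\omega$ of them. We have thus imposed at most $1+\omega+N$ conditions. Under them, (7) splits $\eta_{\mathbf a}$ into a part supported before $H_m$ and a part supported after $H_m$.

For every $\mathbf f$ and every $\mathbf a\in\mathcal A$, we have

$$\mathbf a^\top\mathbf y=\mathbf a^\top(\mathbf y-\mathbf V\{\mathbf f\})+\int_I\boldsymbol\eta_{\mathbf a}^\top\,\mathrm d\mathbf L\{\mathbf f\}.$$

In the extended space, this gives $\lambda\|z_{\mathbf y}\|_{(1)}\le\inf\mathcal J/(1-\theta)$.

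Apply Item 1 of Theorem 1 to the extended space, and write $u=T_wz_{\mathbf y}=w\,\eta_{\mathbf a}$. Define $\boldsymbol\mu=\mathbf W\boldsymbol\eta_{\mathbf a}$ as before, and put

$$s_m=\lambda\int_{H_m\times\mathcal E}u=\sigma_m^2a_m,\qquad\text{where }\sigma_m^2=\lambda^2\int_{H_m\times\mathcal E}w.$$

Since $u$ represents $z_{\mathbf y}$, there is a unique $\mathbf f_{\mathbf y}$ with control $\boldsymbol\mu$ and with $\mathbf V\{\mathbf f_{\mathbf y}\}=\mathbf y-\mathbf s$. It satisfies $\mathcal J(\mathbf f_{\mathbf y})\le\lambda\|u\|_{L_1}$, which is the claimed bound.

Finally, the derivative of the quadratic functional at $\mathbf f_{\mathbf y}$, in a direction $\mathbf g\in\mathcal H$, is

$$-2\,\mathbf a^\top\mathbf V\{\mathbf g\}+2\int_I\boldsymbol\eta_{\mathbf a}^\top\mathbf L\{\mathbf g\}=0.$$

This functional is strictly convex by Assumption 3, so $\mathbf f_{\mathbf y}$ is its unique minimizer. ∎

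**Proof of Theorem 3.** Take $w$ from Item 2 of Theorem 1, and write the determinantal points as $X_k=(x_k,\mathbf e_k)$. By Proposition 3, a control $\sum_k\gamma_k\mathbf e_k\delta_{x_k}$ belongs to an interpolant if and only if $\sum_k\gamma_k\delta_{X_k}$ represents $z_{\mathbf y}$. Almost surely, this determines $\gamma_k=\gamma_k(z_{\mathbf y})$, and then $\mathbf q$, for every $\mathbf y$. The total variation is at most $\sum_k|\gamma_k|$. Theorem 1 and (8) conclude the proof. ∎

**Proof of Theorem 4.** Take for $\mathcal E$ the canonical basis, so that $L_p(\Omega)=L_p(I)^D$. By Hölder's inequality, $\|z_{\mathbf y}\|_{(p)}\le\|\mathbf L\{\mathbf f\}\|_{L_p}$ for every interpolant $\mathbf f$. With $T$ from Item 3 of Theorem 1, let $\mathbf f_{\mathbf y}$ be the interpolant whose control is $Tz_{\mathbf y}$. ∎

### A.5 Proofs of Section 4.2

**Proof of Theorem 5.** Throughout, functions are taken right-continuous.

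*Item 1.* We use trace duality. Let $\mathbf h_0,\dots,\mathbf h_{N-1}\in\{\pm1\}^N$ be the rows of a Hadamard matrix. Let $b\ge2$ be an integer, and put $n=b^{N-1}$. The samples are

$$\mathbf h_k^\top\mathbf f(jb^k),\qquad0\le k\le N-1,\quad0\le j\le n/b^k.$$

They satisfy Assumption 3.

Let a linear method have ratio $C$. For $\mathbf x=(\mathbf x_i)_{i=1}^n\in(\mathbb R^N)^n$, apply the method to the samples of $\sum_i\mathbf x_i1_{[i-1/2,\infty)}$. Let $(\mathbf P\mathbf x)_i$ be the increment of the output over $(i-1,i]$. Then $\|\mathbf P\mathbf x\|_1\le C\|\mathbf x\|_1$. If the method is random, we replace $\mathbf P$ by its mean.

Let $\mathbf Q_k$ be the $n\times n$ matrix that averages over consecutive blocks of length $b^k$. Consider the orthogonal projector

$$\boldsymbol\Pi=\sum_k\mathbf Q_k\otimes\mathbf h_k\mathbf h_k^\top/N.$$

The samples depend only on $\boldsymbol\Pi\mathbf x$, so $\mathbf P\boldsymbol\Pi=\mathbf P$. The output has the same samples as the input, so $\boldsymbol\Pi\mathbf P=\boldsymbol\Pi$.

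Put $\mathbf B_0=\mathbf I$ and $\mathbf B_k=b^k\mathbf Q_k-b^{k-1}\mathbf Q_{k-1}$ for $k\ge1$. The matrix $\mathbf B_k$ is the indicator of the pairs of indices whose smallest common block has length $b^k$. Hence

$$\mathbf Z=\sum_k\mathbf B_k\otimes\mathbf h_k\mathbf h_k^\top$$

has entries $\pm1$. It commutes with $\boldsymbol\Pi$, which gives

$$\operatorname{tr}(\mathbf Z\mathbf P)=\operatorname{tr}(\mathbf Z\mathbf P\boldsymbol\Pi)=\operatorname{tr}(\mathbf Z\boldsymbol\Pi\mathbf P)=\operatorname{tr}(\mathbf Z\boldsymbol\Pi).$$

Each of the $nN$ columns of $\mathbf P$ has $\ell_1$ norm at most $C$. Therefore,

$$nNC\ge\operatorname{tr}(\mathbf Z\boldsymbol\Pi)=N\sum_k\operatorname{tr}(\mathbf B_k\mathbf Q_k)=nN\big(1+(N-1)(1-1/b)\big).$$

It remains to take $b$ large.

*Items 2 and 3.* Take $t_1<\dots<t_M$ and $\mathbf c_m=(1,-m\theta)$, with $\theta>0$ small. With $g=\theta f_2$, the samples are $f_1(t_m)-mg(t_m)$. For $1\le j<M$, consider the data $y_m=1_{m>j}$. They have $\operatorname{opt}(\mathbf y)\le1$.

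We claim that every interpolant whose control has variation at most $\theta$ on the gap $(t_j,t_{j+1}]$ has total variation at least $M-2-O(\theta)$. The implied constants depend only on $M$.

We may assume that the total variation is at most $M$. Then $g$ varies by at most $\theta M$ on $\mathbb R$. The equation $y_{j+1}-y_j=1$ gives $g(t_{j+1})=-1+O(\theta)$, so $g=-1+O(\theta)$ everywhere. It follows that

$$f_1(t_M)-f_1(t_1)=1+Mg(t_M)-g(t_1)=-(M-2)+O(\theta),$$

which proves the claim.

A set of $M-2$ knots misses one of the $M-1$ gaps. This proves Item 2.

For Item 3, let the gap $(t_j,t_{j+1}]$ have length $\ell$, and let the other gaps have length 1. Take $g=-1$, and let $f_1$ be piecewise linear with $f_1(t_m)=y_m-m$ and constant outside $[t_1,t_M]$. This interpolant has energy $M-2$. The unweighted spline has no more energy than that. By the Cauchy–Schwarz inequality, its variation on the short gap is $O(\sqrt\ell)$. For small $\ell$, the claim applies.

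*Item 4.* Take the samples $f(1),\dots,f(M)$. Suppose that a linear method is optimal within a factor $C$, and let $\mathbf A\mathbf y$ be the vector of samples of its output.

If $\mathbf y$ is the $j$th basis vector, the optimal value is at most $2\lambda$. Hence $\|\mathbf y-\mathbf A\mathbf y\|_2\le2C\lambda$, and

$$A_{j,j}-A_{j-1,j}\ge1-2\sqrt2\,C\lambda\qquad\text{for }j\ge2.$$

If $\mathbf y$ has independent random signs, the optimal value is at most $\sqrt M$. Correlating with $y_j$ gives

$$\mathbb E\,|(\mathbf A\mathbf y)_j-(\mathbf A\mathbf y)_{j-1}|\ge A_{j,j}-A_{j-1,j}.$$

Summing over $j$, we obtain $\lambda(M-1)(1-2\sqrt2\,C\lambda)\le C\sqrt M$. For $\lambda=M^{-1/4}$, this yields $C\ge(M-1)/(4M^{3/4})\ge M^{1/4}/8$. ∎
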